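\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem,a4wide,cite}

\title{Integrability and the Complexity of the\\ Hybrid Steepest Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vip}{VIP}
\DeclareMathOperator{\fix}{Fix}
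\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We determine the strongly monotone Lipschitzian operators $\F$ on Hilbert space for which the Hybrid Steepest Descent Method is quantitatively no harder than the approximation of a metric projection. In dimension at least three, the iterates have finite quadratic variation for every nonexpansive mapping if and only if $\F$ satisfies the Frobenius integrability condition, that is, if and only if its Variational Inequality Problem is a minimization problem in disguise. The same condition characterizes the existence of a rate of metastability that iterates the counterfunction $O(\eps^{-2})$ times. If the condition fails, both exponents are strictly larger than $2$, and for a small defect the excess is comparable to the defect. In the plane, the quadratic bounds always hold. No smoothness of $\F$ is assumed, and the rates of metastability extend to finite families.
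\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $\F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. For every nonempty closed convex set $S$, the \emph{Variational Inequality Problem}
\begin{equation*}
 \text{find }u^*\in S\text{ with }\ip{\F u^*}{v-u^*}\ge0\text{ for all }v\in S\tag{$\vip(\F,S)$}
\end{equation*}
has exactly one solution. In particular, $\F$ has exactly one zero $w$. If $\F$ is the gradient of a function $\Theta$, the solution minimizes $\Theta$ over $S$, and for $\F x=x-w$ it is the metric projection $P_Sw$. When $S$ is given as a fixed point set, the solution is approximated by the Hybrid Steepest Descent Method (HSDM).

\begin{theorem}[Yamada \cite{Yamada}]\label{thm:yamada}
 Let $T:H\to H$ be nonexpansive with $\fix(T)\neq\emptyset$, and let $0<\mu<2\eta/\kappa^2$. Suppose that $(\lambda_n)\subset(0,1]$ satisfies $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $(\lambda_n-\lambda_{n+1})/\lambda_{n+1}^2\to0$. Then, for each $u_0\in H$, the iteration
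 \begin{equation}\label{eq:hsdm}
  u_{n+1}:=Tu_n-\lambda_{n+1}\mu\F(Tu_n)
 \end{equation}
 converges strongly to the solution of $\vip(\F,\fix(T))$.
\end{theorem}

K\"ornlein \cite{Koernlein} extracted rates of metastability for this theorem and for its version for finite families. He points out that the solution of the VIP is much harder to finitize than a projection, and the bounds reflect this. For Browder's approximation of the projection, it suffices to iterate the counterfunction $O(\eps^{-2})$ times \cite{Kohlenbach}, whereas the rates of \cite{Koernlein} iterate it $\exp(O(\log^2(1/\eps)))$ times.

We ask \emph{for which operators $\F$ the VIP really is harder than a projection}. Thus $\F$ is fixed, and only $T$ and $u_0$ vary. The answer is given by the following quantity.

\begin{definition}
 For a three-dimensional linear subspace $V\subset H$, define $\F_V:V\to V$ by $\F_Vx:=P_V\F(w+x)$. This vector field is Lipschitzian and vanishes only at $0$. The \emph{twist} of $\F$ is
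 \begin{equation*}
  \sigma:=\sup_V\ \operatorname*{ess\,sup}_{x\in V}\frac{|\ip{\F_Vx}{\curl\F_V(x)}|}{\|\F_Vx\|}\in[0,2\kappa],
 \end{equation*}
 with $\sigma:=0$ if $\dim H=2$. We call $\F$ \emph{integrable} if $\sigma=0$.
\end{definition}

Fix $\mu$ as above and $\lambda_n:=n^{-\rho}$, where $0<\rho<1$. Let $\U_d$ be the set of all sequences \eqref{eq:hsdm} for which $T$ is nonexpansive and both $u_0$ and some fixed point of $T$ lie within distance $d$ of $w$. We write $\var_q(u)$ for the $q$-variation of $u=(u_n)$, and $\dep(\U_d,\eps)$ for the least number of iterations of the counterfunction in a rate of metastability for $\U_d$. Both notions are defined in Section \ref{sec:depth}.

\begin{theorem}\label{thm:main}
 If $\dim H\ge3$, the following statements are equivalent.
 \begin{enumerate}[label=(\roman*)]
  \item There is a function $\Theta:H\to\RR$ such that, for every nonempty closed convex $S$, the solution of $\vip(\F,S)$ is the unique minimizer of $\Theta$ over $S$.
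  \item $\F$ is integrable.
  \item There is a $C$ such that $\var_2(u)\le Cd$ for all $d>0$ and all $u\in\U_d$.
  \item $\var_q(u)<\infty$ for all $q>2$, all $d>0$ and all $u\in\U_d$.
  \item For every $d>0$, $\dep(\U_d,\eps)=O(\eps^{-2})$ as $\eps\to0$.
 \end{enumerate}
 If $\dim H=2$, then (iii), (iv) and (v) hold for every $\F$.
\end{theorem}

The order $\eps^{-2}$ cannot be improved for any $\F$ (Remark \ref{rem:quadratic}). The second theorem measures what is lost when integrability fails.

\begin{theorem}\label{thm:twist}
 \begin{enumerate}[label=(\alph*)]
  \item Let $\sigma>0$ and $q_0:=2+\sigma/(4000\kappa)$. There are $c,d>0$ such that $\var_{q_0}(u)=\infty$ for some $u\in\U_d$, and $\dep(\U_d,\eps)\ge c\,\eps^{-q_0}$ for all small $\eps$.
  \item Suppose that $\sigma<\eta$ and $q>2/\log_2(2-\sigma/\eta)$, or that $H$ is finite-dimensional and $q>\dim H+1$. Then there is a $C$ such that $\var_q(u)\le Cd$ for all $u\in\U_d$, and $\dep(\U_d,\eps)\le C(d/\eps)^q$, whenever $0<\eps\le d$.
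 \end{enumerate}
\end{theorem}

For $\sigma\le\eta/2$, the critical exponents of each individual operator therefore lie between
\begin{equation*}
 2+\frac{\sigma}{4000\kappa}\qquad\text{and}\qquad2+\frac{3\sigma}{\eta}.
\end{equation*}
We do not determine their exact values when $\sigma>0$. If $\F x=L(x-w)$ is affine, then each $\F_V$ is surjective and has constant curl, so that $\sigma=\|L-L^*\|$ when $\dim H\ge3$. Hence an arbitrarily small skew part destroys the quadratic bounds in $\RR^3$, while no skew part does so in $\RR^2$.

The upper bounds on the number of iterations also hold for finite families and general step sizes. They are independent of the number of mappings and of the modulus for the Bauschke condition (Theorem \ref{thm:family}).

\section{Relation to Earlier Work}

The rates of \cite{Koernlein} come from a Picard iteration of approximate projections. Kohlenbach and Pinto \cite{KohlenbachPinto} later showed, in the setting of hyperbolic spaces, how rates for the iterations of Browder and Halpern translate into rates for Moudafi's Viscosity Approximation Method \cite{Moudafi}. Both constructions nest about $\log(1/\eps)$ bounds for a constant anchor, and both see the operator only through a modulus of contractivity. They cannot distinguish a gradient from a field with a rotational part. Theorem \ref{thm:main} identifies the distinction that matters, and Theorem \ref{thm:twist}(a) shows that the additional difficulty met in \cite{Koernlein} is present for every non-integrable operator.

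The equivalence of (i) and (ii) in Theorem \ref{thm:main} is a version of the integrability problem of consumer theory \cite{Samuelson}, in which the special role of the plane is also well known \cite{Rose,Gale}. See \cite{CrouzeixRapcsak,DePascalePegon} for differentiable generalized monotone mappings, and \cite{Simic,Rampazzo} for the Frobenius theorem under Lipschitz hypotheses. We claim no novelty for this principle. It is proved below because we need a potential with dimension-free estimates. What is new is its equivalence with (iii)--(v).

Our lower bounds come from a blow-up of $\F$, which leads to vertical curves in the Heisenberg group. Kozhevnikov \cite{Kozhevnikov} used lacunary series to construct such curves with infinite two-dimensional measure, and used approximate additivity of the squared distance to compute dimensions. Both ideas reappear here, in Lemmas \ref{lem:curve} and \ref{lem:triangle} respectively. Antonelli and Young \cite{AntonelliYoung} showed that curves satisfying a vertical cone condition can have dimension greater than two, and Lemma \ref{lem:curve} is an explicit form of that phenomenon. The further step needed here is to transfer it to an operator that is only differentiable almost everywhere.

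\section{Variation versus depth of metastability}\label{sec:depth}

Computable rates of convergence are unavailable even for the projection \cite{Neumann}. We use two substitutes. The first is the \emph{$q$-variation}
\begin{equation*}
 \var_q(u):=\sup_{n_0<\dots<n_m}\Big(\sum_{i<m}\|u_{n_{i+1}}-u_{n_i}\|^q\Big)^{1/q},
\end{equation*}
a seminorm that is nonincreasing in $q\ge1$. A sequence $u$ has at most $(\var_q(u)/\eps)^q$ fluctuations of size $\eps$. The second substitute counts the iterations in a rate of metastability of the shape studied by Kohlenbach and Safarik \cite{KohlenbachSafarik}. Let $\M$ be the set of nondecreasing $g:\NN\to\NN$ with $g(n)\ge n$ for all $n$.

\begin{definition}
 The \emph{depth} $\dep(\U,\eps)$ of a set $\U$ of sequences is the least $D\in\NN$ (or $\infty$, if there is none) for which some $h\in\M$ satisfies
 \begin{equation*}
  \forall u\in\U\ \forall g\in\M\ \exists n\le(h\circ g)^{(D)}(0)\ \forall i,j\in[n;g(n)]\ \big(\|u_i-u_j\|\le\eps\big).
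 \end{equation*}
\end{definition}

The function $h$ may depend on $\U$ and $\eps$, but not on $g$. It is explicit in our upper bounds, while the lower bounds hold for arbitrary $h$.

\begin{notation}
 After a translation we assume $w=0$. Replacing $\F$ by $\mu\F$ multiplies $\kappa,\eta,\sigma$ by $\mu$, so we also assume $\mu=1$. Then $\eta\le\kappa<2$, and $\G:=I-\F$ is a contraction with constant $\tau:=\sqrt{1-2\eta+\kappa^2}<1$. Put $b:=1-\tau$ and $k:=\kappa/\eta$. For $\lambda\in[0,1]$, the mapping $I-\lambda\F=(1-\lambda)I+\lambda\G$ is $(1-b\lambda)$-Lipschitzian. We write $B_R$ for the closed ball of radius $R$ about $0$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $T$, $d$, $R$, $\eps$ or $g$.
\end{notation}

If $p\in\fix(T)$, then $\|u_{n+1}-p\|\le(1-b\lambda_{n+1})\|u_n-p\|+\lambda_{n+1}\|\F p\|$. For $p,u_0\in B_d$, induction gives
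\begin{equation}\label{eq:bounded}
 \|u_n-p\|\le\max\{2,\kappa/b\}\,d.
\end{equation}

\section{Chains of Solutions to the VIP}

We first eliminate $T$ from the problem.

\begin{definition}
 Write $x\preceq y$ if $\ip{\F x}{y-x}\ge0$. This relation need not be transitive. A finite or infinite sequence $(x_i)$ is a \emph{chain} if $x_i\preceq x_j$ for all $i<j$. Its \emph{steps} are the pairs $(x_i,x_{i+1})$. We put
 \begin{equation*}
  \Delta(x,y):=\int_0^1\ip{\F(x+t(y-x))}{y-x}\,dt .
 \end{equation*}
 For $q\ge2$, we say that $\F$ has \emph{property $(P_q)$} if there is a $K$ such that, for $0<\eps\le R$, every chain $x_0,\dots,x_m$ in $B_R$ with $\Delta(x_i,x_{i+1})\ge\eps^2$ for all $i<m$ satisfies $m\le K(R/\eps)^q$.
\end{definition}

Subsequences of chains are chains. If $S_i$ is the closed convex hull of $\{x_j:j\ge i\}$, then $(x_i)$ is a chain exactly if each $x_i$ solves $\vip(\F,S_i)$. Strong monotonicity gives
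\begin{equation}\label{eq:delta}
 \ip{\F x}{y-x}+\frac\eta2\|y-x\|^2\le\Delta(x,y)\le\ip{\F y}{y-x}-\frac\eta2\|y-x\|^2.
\end{equation}
If $x\preceq y$, then $\eta\|x\|^2\le\ip{\F x}{x}\le\ip{\F x}{y}\le\kappa\|x\|\|y\|$, and so
\begin{equation}\label{eq:norms}
 \|x\|\le k\|y\|,\qquad\frac\eta2\|y-x\|^2\le\Delta(x,y)\le C\|y\|^2.
\end{equation}

\begin{lemma}\label{lem:extract}
 A chain in which $m$ of the steps have length at least $\eps$ contains a chain with $m$ steps, all of length at least $\eps/2$. If $\F$ has property $(P_q)$ and $q'>q$, then every chain in $B_R$ has $q'$-variation at most $CR$.
\end{lemma}

\begin{proof}
 Start at the first point and go through the $m$ long steps in order. One of the two endpoints of each has distance at least $\eps/2$ from the point selected last, and we select it. This proves the first claim. By \eqref{eq:norms} and $(P_q)$, any chain in $B_R$ therefore has at most $C2^{jq}$ steps with length in $(2^{-j}R,2^{1-j}R]$. Summing over $j\ge0$ proves the second claim.
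\end{proof}

Every nonexpansive mapping produces chains. For $s>0$, let $z_s$ be the fixed point of the contraction $(T+s\G)/(1+s)$, so that
\begin{equation*}
 z_s-Tz_s+s\F z_s=0.
\end{equation*}
This is the implicit viscosity path of \cite{Moudafi}.

\begin{lemma}\label{lem:path}
 Suppose that the nonexpansive mapping $T$ has a fixed point $p\in B_d$. Then $\|z_s\|\le Cd$, and for all $y\in H$ and $0<t<s$,
 \begin{align}
  s\ip{\F z_s}{z_s-y}&\le\|y-Ty\|\,\|z_s-y\|,\label{eq:path1}\\
  (s-t)\ip{\F z_s}{z_t-z_s}&\ge t\eta\|z_t-z_s\|^2.\label{eq:path2}
 \end{align}
 In particular, $(z_{s_i})$ is a chain whenever $(s_i)$ is nonincreasing.
\end{lemma}

\begin{proof}
 Since $I-T$ is monotone, $\ip{-s\F z_s-(y-Ty)}{z_s-y}\ge0$, which gives \eqref{eq:path1}. Taking $y=p$, we get $\eta\|z_s-p\|^2\le\ip{\F p}{p-z_s}$, so $\|z_s-p\|\le kd$. Taking $y=z_t$, we get
 \begin{equation*}
  s\ip{\F z_s}{z_t-z_s}\ge t\ip{\F z_t}{z_t-z_s}\ge t\ip{\F z_s}{z_t-z_s}+t\eta\|z_t-z_s\|^2.\qedhere
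 \end{equation*}
\end{proof}

Conversely, the HSDM can be made to follow any bounded chain.

\begin{lemma}\label{lem:realize}
 Let $(x_i)$ be a chain in $B_d$.
 \begin{enumerate}[label=(\alph*)]
  \item If it is infinite and $\sum_i\|x_{i+1}-x_i\|^q=\infty$, where $q\ge1$, then $\var_q(u)=\infty$ for some $u\in\U_d$.
  \item If it has $m\ge1$ steps, all of length at least $2\eps$, then $\dep(\U_d,\eps)>m/3$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 The sets $S_i$ decrease and, by weak compactness, have a common point. For weights $0\le a_i\le2^{-i-1}$, the mapping
 \begin{equation*}
  T_a:=I-\sum_ia_i(I-P_{S_i})
 \end{equation*}
 is nonexpansive and fixes this point. Let $u^a\in\U_d$ be its iteration with starting point $x_0$. For fixed $n$, the point $u_n^a$ depends continuously on $a\in\ell^1$. If $a_i$ is the last nonzero weight, then $\fix(T_a)=S_i$, and so $u^a_n\to x_i$ by Theorem \ref{thm:yamada}.

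 (a) Choose positive weights $a_i$ and times $n_0<n_1<\dots$ recursively, so that the iteration for $(a_0,\dots,a_i,0,\dots)$ satisfies $\|u_{n_j}-x_j\|<2^{-j}$ for all $j\le i$. This is possible by taking first $a_i$ small and then $n_i$ large. In the limit, $\|u^a_{n_j}-x_j\|\le2^{-j}$ for all $j$, so $\var_q(u^a)=\infty$.

 (b) To each tuple $\mathbf s=(s_1,\dots,s_i)\in\NN^i$ with $0\le i\le m$, we assign positive weights $a_0,\dots,a_i$, with iteration $u^{\mathbf s}$. The empty tuple gets $a_0=1/2$. A nonempty tuple inherits $a_0,\dots,a_{i-1}$ from $\mathbf s'=(s_1,\dots,s_{i-1})$, and $a_i$ is taken so small that $\|u_n^{\mathbf s}-u_n^{\mathbf s'}\|<\eps/4m$ for all $n\le s_i$. Choose $t(\mathbf s)$ such that $\|u_n^{\mathbf s}-x_i\|<\eps/4$ for all $n\ge t(\mathbf s)$. Let $h_0(n)$ be the maximum of $t(\mathbf s)$ over the finitely many tuples with all entries at most $n$.

 Suppose that $h$ witnesses depth $D$. Put $f(n):=\max\{h(n),h_0(n),n+1\}$, $s_i:=f^{(i)}(0)$, $g:=f\circ f$ and $u:=u^{(s_1,\dots,s_m)}$. Since $t(s_1,\dots,s_i)\le s_{i+1}$, we have $\|u_{s_{i+1}}-x_i\|<\eps/2$ for $0\le i\le m$. Hence $\|u_{s_{i+1}}-u_{s_i}\|>\eps$ for $1\le i\le m$. Every $n\le s_m$ lies in some $[s_{i-1};s_i]$ with $1\le i\le m$, and then $[n;g(n)]$ contains $s_i$ and $s_{i+1}$. Therefore $f^{(m)}(0)<(h\circ g)^{(D)}(0)\le f^{(3D)}(0)$.
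\end{proof}

\begin{remark}\label{rem:quadratic}
 For every $\F$ and $d$, the depth is at least of order $\eps^{-2}$. Indeed, let $\|y_0\|=d/2$, $e:=\F y_0/\|\F y_0\|$ and $A:=4\kappa/\|\F y_0\|$. For all $j\ge0$ with $Aj\eps^2+2\eps\le\|\F y_0\|/2\kappa$, put $y_j:=y_0+Aj\eps^2e$, and obtain $y_j'$ by adding to $y_j$ a vector of length $\eps$ orthogonal to $\F y_j$. If $j<l$, $x\in\{y_j,y_j'\}$ and $x'\in\{y_l,y_l'\}$, then
 \begin{equation*}
  \ip{\F x}{x'-x}\ge A(l-j)\eps^2(\ip{\F x}{e}-\kappa\eps)-2\kappa\eps^2\ge0.
 \end{equation*}
 So $y_0,y_0',y_1,y_1',\dots$ is a chain in $B_d$, and Lemmas \ref{lem:extract} and \ref{lem:realize} apply.
\end{remark}

\section{Bounding the Length of Chains}

In a three-dimensional subspace $V$, let $\F^\delta$ be the convolution of $\F_V$ with a smooth probability density supported in the ball of radius $\delta$. Then $\F^\delta$ is $\kappa$-Lipschitzian and $\|\F^\delta-\F_V\|\le\kappa\delta$. The vector $\curl\F^\delta(x)$ is an average of vectors $\curl\F_V(y)$ of norm at most $2\kappa$, taken over points $y$ with $\|\F_Vy-\F^\delta x\|\le2\kappa\delta$. Consequently,
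\begin{equation}\label{eq:mollify}
 |\ip{\F^\delta x}{\curl\F^\delta(x)}|\le\sigma\|\F^\delta x\|+8\kappa^2\delta\qquad\text{for all }x\in V.
\end{equation}

\begin{proposition}\label{prop:potential}
 Let $\sigma=0$. If $\dim H\ge3$, let $\Omega:=H$. If $\dim H=2$, let $\Omega:=\{0\}\cup\{x:\ip ax>0\}$ for some $a\ne0$. There is a function $\Theta:\Omega\to\RR$ such that, for all $x,y\in\Omega$,
 \begin{equation*}
  0\le\Theta(x)\le C\|x\|^2,\qquad\text{and}\qquad x\preceq y\ \text{ implies }\ \Theta(y)-\Theta(x)\ge c\,\Delta(x,y).
 \end{equation*}
 The constants depend only on $\kappa$ and $\eta$.
\end{proposition}

\begin{proof}
 \emph{Step 1: Lifts.} A \emph{lift} of a piecewise smooth curve $\gamma$ in the unit sphere is a curve $X=e^z\gamma$ with $\ip{\F X}{X'}=0$. This means that
 \begin{equation*}
  z'=-\frac{\ip{f}{\gamma'}}{\ip{f}{\gamma}},\qquad\text{where }f:=e^{-z}\F(e^z\gamma).
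 \end{equation*}
 We have $\|f\|\le\kappa$ and $\ip f\gamma\ge\eta$, and $f$ is $2\kappa$-Lipschitzian in $z$. So the right-hand side is bounded by $k\|\gamma'\|$ and is $4k^2\|\gamma'\|$-Lipschitzian in $z$. Hence lifts exist and are determined by their starting points. If $\gamma$ has length at most $\pi$, the map from the initial to the final value of $z$ is increasing, is bi-Lipschitz with constant $L:=e^{4\pi k^2}$, and moves points by at most $\pi k$.

 \emph{Step 2: Within a three-dimensional subspace $V$, the endpoint of a lift depends only on its starting point and on the endpoint of $\gamma$.} After reparametrization, two curves in the sphere of $V$ with the same endpoints are joined by a smooth homotopy $\gamma(s,t)$, $s,t\in[0,1]$, with fixed endpoints. Let $X(s,\cdot)=e^{z(s,\cdot)}\gamma(s,\cdot)$ be the lifts with respect to $\F^\delta$ from a common starting point. By Gronwall's inequality, they exist for small $\delta$ and converge uniformly to the lifts with respect to $\F$. In particular, $X$ and $X_t$ stay bounded and $\ip{\F^\delta X}{X}$ stays bounded away from $0$. In this step, constants may depend on the homotopy and the starting point, but not on $\delta$.

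 Put $\psi:=\ip{\F^\delta X}{X_s}$. From $X_s=z_sX+e^z\gamma_s$ we get
 \begin{equation}\label{eq:zs}
  |z_s|\le C(|\psi|+\|\gamma_s\|),\qquad\|X_s\|\le C(|\psi|+1).
 \end{equation}
 Differentiating $\ip{\F^\delta X}{X_t}=0$ with respect to $s$ shows that
 \begin{equation*}
  \psi_t=\ip{D\F^\delta X_t}{X_s}-\ip{D\F^\delta X_s}{X_t}=\ip{\curl\F^\delta(X)}{X_t\times X_s}.
 \end{equation*}
 The component of $X_s$ along $\F^\delta X$ has length at most $C|\psi|$. The cross product of $X_t$ with the orthogonal component is parallel to $\F^\delta X$. So \eqref{eq:mollify} and \eqref{eq:zs} give $|\psi_t|\le C(|\psi|+\delta)$. As $\psi(s,0)=0$, it follows that $|\psi|\le C\delta$. At $t=1$ we have $\gamma_s=0$, and hence $|z_s|\le C\delta$. Now let $\delta\to0$.

 If $\dim H=2$, the same independence holds for curves in the half circle contained in $\Omega$, since there $z$ solves a differential equation in the angle.

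 \emph{Step 3: The potential.} Fix a unit vector $v\in\Omega$. For $x\in\Omega\setminus\{0\}$, lift a shortest arc from $x/\|x\|$ to $v$, starting at $x$, and let $Z(x)$ be the final value of $z$. If there are several shortest arcs, any two lie in a three-dimensional subspace, so $Z$ is well defined. Put $\Theta:=e^{2Z}$ and $\Theta(0):=0$. By Step 1,
 \begin{equation}\label{eq:theta}
  e^{-2\pi k}\|x\|^2\le\Theta(x)\le e^{2\pi k}\|x\|^2.
 \end{equation}
 Let $x\preceq y$, $x\neq y$ and $x_t:=x+t(y-x)$. For $t>0$ we have $\ip{\F x_t}{y-x}>0$, and so $x_t\neq0$. Write $x_t=e^{\zeta(t)}\gamma(t)$ with $\|\gamma\|=1$. Given $t_0$ with $x_{t_0}\ne0$, let $e^z\gamma$ be the lift with $z(t_0)=\zeta(t_0)$. Then
 \begin{equation*}
  (\zeta-z)'(t_0)=\frac{\ip{\F x_{t_0}}{y-x}}{\ip{\F x_{t_0}}{x_{t_0}}}.
 \end{equation*}
 By Step 2, applied in a subspace containing $x,y,v$, the function $Z$ is constant along this lift. So, by Step 1,
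 \begin{equation*}
  Z(x_t)-Z(x_{t_0})=Z(e^{\zeta(t)}\gamma(t))-Z(e^{z(t)}\gamma(t))
 \end{equation*}
 equals $\zeta(t)-z(t)$ times a factor in $[1/L,L]$. Together with \eqref{eq:theta}, this shows that $t\mapsto\Theta(x_t)$ is continuous on $[0,1]$, and that on $(0,1)$ its lower right derivative is at least $2e^{-2\pi k}(L\kappa)^{-1}\ip{\F x_t}{y-x}$. Integration completes the proof.
\end{proof}

\begin{corollary}\label{cor:p2}
 If $\sigma=0$, every chain in $B_R$ satisfies $\sum_i\Delta(x_i,x_{i+1})\le CR^2$. In particular, its $2$-variation is at most $CR$, and $\F$ has property $(P_2)$.
\end{corollary}

\begin{proof}
 Sum the increments of $\Theta$ and use \eqref{eq:norms}. If $\dim H=2$, take $a:=\F x_j$, where $x_j$ is the first nonzero term. The chain lies in $\Omega$, since $\ip a{x_i}\ge\ip a{x_j}>0$ for $i\ge j$.
\end{proof}

If the twist is positive but small, $\Delta$ is still almost additive.

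\begin{lemma}\label{lem:triangle}
 Let $\dim H\ge3$ and $x\preceq y\preceq z$. Suppose that $\|x-y\|,\|z-y\|\le\gamma\|y\|$, where $0<\gamma\le1/2$. Then, with $C$ independent of $\gamma$,
 \begin{equation*}
  \Delta(x,z)\ge\Big(1-\frac{\sigma}{2\eta}-C\gamma\Big)\big(\Delta(x,y)+\Delta(y,z)\big).
 \end{equation*}
\end{lemma}

\begin{proof}
 We may assume $y\ne0$. Put $a:=y-x$, $a':=z-y$ and $\Sigma:=\Delta(x,y)+\Delta(y,z)$, so that $\|a\|^2+\|a'\|^2\le2\Sigma/\eta$. Choose $V$ containing $x,y,z$. By Stokes' theorem, $\Sigma-\Delta(x,z)$ is the limit, as $\delta\to0$, of the mean of $\frac12\ip{\curl\F^\delta(v)}{a\times a'}$ over the points $v$ of the triangle $xyz$.

 For such $v$, we have $\|\F_Vv\|\ge\eta\|y\|/2$ and
 \begin{equation*}
  |\ip{\F v}{a}|\le\Delta(x,y)+\kappa(\|a\|+\|a'\|)\|a\|\le C\Sigma,
 \end{equation*}
 and likewise for $a'$. So the components of $a$ and $a'$ along $\F^\delta v$ have length at most $C\Sigma/\|y\|+o(1)$, uniformly in $v$. Removing these components changes $a\times a'$ by at most $C\gamma\Sigma+o(1)$ and makes it parallel to $\F^\delta v$. By \eqref{eq:mollify},
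 \begin{equation*}
  |\ip{\curl\F^\delta(v)}{a\times a'}|\le\sigma\|a\|\|a'\|+C\gamma\Sigma+o(1)\le(\sigma/\eta+C\gamma)\Sigma+o(1).\qedhere
 \end{equation*}
\end{proof}

The next lemma deals with the large steps. Its proof is by compactness. This affects only the constants in Theorem \ref{thm:twist}(b) for $0<\sigma<\eta$.

\begin{lemma}\label{lem:large}
 For each $\gamma>0$ there is an $m(\gamma)$ such that, for every $R>0$, a chain in $B_R$ whose steps all have length at least $\gamma R$ has at most $m(\gamma)$ terms.
\end{lemma}

\begin{proof}
 Suppose not. Divide the points of longer and longer chains, and their images under $\F$, by $R$, and pass to a limit of the Gram matrices. This gives bounded infinite sequences $(x_i),(f_i)$ in $\ell^2$ with $\|x_{i+1}-x_i\|\ge\gamma$ and
 \begin{equation*}
  \ip{f_i}{x_j-x_i}\ge0,\qquad\ip{f_j}{x_j-x_i}\ge\eta\|x_j-x_i\|^2\qquad(i<j).
 \end{equation*}
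 Along a subsequence, $x_j\rightharpoonup x$, $f_j\rightharpoonup f$ and $\ip{f_j}{x_j}\to l$. The first inequality gives $l\le\ip fy$ for every weak cluster point $y$ of the whole sequence $(x_i)$. The second gives $\eta\|x-x_i\|^2\le l-\ip f{x_i}$ for every $i$. Hence $x_i\to x$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:small}
 If $\sigma<\eta$, then $\F$ has property $(P_q)$ for all $q>2/\log_2(2-\sigma/\eta)$.
\end{proposition}

\begin{proof}
 By Corollary \ref{cor:p2}, we may assume $\dim H\ge3$. With the constant of Lemma \ref{lem:triangle}, choose $\gamma\le1/2$ so small that $A:=2-\sigma/\eta-2C\gamma$ satisfies $A>1$ and $q':=2/\log_2A<q$. Let $x_0,\dots,x_m$ be as in the definition of $(P_q)$. By \eqref{eq:norms}, $\|x_i\|\ge c\eps$ for $i\ge1$.

 Split $x_1,\dots,x_m$ into consecutive blocks, starting a new block when the norm exceeds twice the norm $r$ of the first point of the current block. There are at most $C(1+\log(R/\eps))$ blocks, and within a block all norms lie in $[r/k,2r]$. Split each block into consecutive pieces, starting a new piece when the distance to the first point of the current piece exceeds $\gamma r/2k$. By Lemma \ref{lem:large}, a block has at most $m(\gamma/4k)$ pieces.

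 Lemma \ref{lem:triangle} applies to any three points of a piece, taken in order. By induction, $\Delta(x_i,x_{i+2^l})\ge A^l\eps^2$ whenever both points lie in the same piece. Since $\Delta\le CR^2$, a piece has at most $C(R/\eps)^{q'}$ points. The claim follows because $q'<q$.
\end{proof}

In finite dimensions there is a bound for arbitrary twist. As in the length estimates of Manselli and Pucci \cite{ManselliPucci}, we use a monotone functional of the convex hulls $S_i$.

\begin{proposition}\label{prop:dim}
 If $\dim H=n<\infty$, then $\F$ has property $(P_{n+1})$.
\end{proposition}

\begin{proof}
 Let $x_0,\dots,x_m$ be as in the definition. Fix $i<m$, and put $x:=x_i$, $y:=x_{i+1}$ and $P:=P_{S_{i+1}}$. By \eqref{eq:delta}, $\F y\ne0$. For $t\in[R,2R]$ and $\nu_t:=-t\F y/\|\F y\|$, we have $P(y+\nu_t)=y$. Let $\|a-y-\nu_t\|\le\gamma\eps$ and $\nu:=a-Pa$. Since $P$ and $I-P$ are nonexpansive, $\|Pa-y\|\le\gamma\eps$ and $\|\nu-\nu_t\|\le\gamma\eps$. Using $\ip{\nu_t}{y-Pa}\ge0$ and \eqref{eq:delta}, we get
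 \begin{equation*}
  \ip{\nu}{x-Pa}\ge\frac1\kappa\Big(\eps^2+\frac\eta2\|x-y\|^2\Big)-\gamma\eps(\|x-y\|+\gamma\eps)\ge c\big(\eps^2+\|x-Pa\|^2\big)
 \end{equation*}
 for suitable $\gamma,c\in(0,1]$ depending only on $\kappa$ and $\eta$. The point $Pa+c(x-Pa)$ lies in $S_i$, so
 \begin{equation*}
  \dist(a,S_i)^2\le\|\nu-c(x-Pa)\|^2\le\dist(a,S_{i+1})^2-c^2\eps^2.
 \end{equation*}
 These points $a$ fill a subset of $B_{4R}$ of volume at least $cR\eps^{n-1}$. Hence the integral of $\dist(\cdot,S_i)^2$ over $B_{4R}$ grows by at least $cR\eps^{n+1}$ in each step. It is bounded by $CR^{n+2}$.
\end{proof}

\section{Long Chains for Non-Integrable Operators}

Throughout this section, $\sigma>0$. Choose $V$ and a point $x_*\in V\setminus\{0\}$ such that $\F_V$ is differentiable at $x_*$, the point $x_*$ is a Lebesgue point of $D\F_V$, and the quotient in the definition of $\sigma$ exceeds $\sigma/2$ there. Take orthonormal coordinates $(\xi,\zeta)\in\RR^2\times\RR$ on $V$ in which $\F_Vx_*$ points along the positive $\zeta$-axis. Near $x_*$, the field $\F_V$ is a positive multiple of $(f,1)$, where $f$ is Lipschitzian with values in $\RR^2$ and $f(x_*)=0$. For points $x=(\xi,\zeta)$ and $x'=(\xi',\zeta')$ near $x_*$, we thus have
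\begin{equation*}
 x\preceq x'\quad\Longleftrightarrow\quad\phi_f(x,x'):=\zeta'-\zeta+\ip{f(x)}{\xi'-\xi}\ge0.
\end{equation*}
Write $M:=D_\xi f(x_*)=M_0+\beta J$, where $M_0$ is symmetric and $J$ is the rotation by $\pi/2$. The matrix $\|\F_Vx_*\|M$ is the upper left block of $D\F_V(x_*)$. After reflecting one coordinate if necessary, we therefore have $\beta/\|M\|\ge\sigma/4\kappa$. Put
\begin{equation*}
 s:=\frac{\sigma}{8000\kappa}\le\frac{\beta}{2000\|M\|},\qquad\alpha:=\frac{1-s}2.
\end{equation*}
Then $q_0=2+2s$, and so $\alpha q_0<1$.

The model for $\phi_f$ is the function
\begin{equation*}
 \phi(P,P'):=\zeta'-\zeta+\ip{M\xi}{\xi'-\xi},\qquad P=(\xi,\zeta),\ P'=(\xi',\zeta').
\end{equation*}
The product $PP':=(\xi+\xi',\zeta+\zeta'-\ip{M\xi}{\xi'})$ makes $\RR^3$ a copy of the Heisenberg group. The number $\phi(P,P')$ is the last coordinate of $P^{-1}P'$, so $\phi$ is invariant under left translations. Lebesgue measure $|\cdot|$ is invariant under left and right translations. The dilations $\delta_r(\xi,\zeta):=(r\xi,r^2\zeta)$ are automorphisms, and they multiply measure by $r^4$.

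\begin{lemma}\label{lem:curve}
 There is a continuous curve $P(t)=(\xi(t),\zeta(t))$ such that, for $0\le t<t'\le1$,
 \begin{equation*}
  |\xi(t')-\xi(t)|\le16(t'-t)^\alpha,\qquad\phi(P(t),P(t'))\ge\|M\|(t'-t)^{2\alpha}.
 \end{equation*}
\end{lemma}

\begin{proof}
 Define $\xi(t):=\sum_{j\ge0}2^{-j\alpha}(\cos2^jt,\sin2^jt)$ and
 \begin{equation*}
  \zeta(t):=-\frac12\ip{M_0\xi(t)}{\xi(t)}+\beta t\sum_{j<0}2^{js}-\beta\sum_{0\le j<l}2^{-(j+l)\alpha}\,\frac{2^l+2^j}{2^l-2^j}\,\sin\big((2^l-2^j)t\big).
 \end{equation*}
 All series converge absolutely and uniformly. Put $u:=t'-t$, $a_j:=2^{-j\alpha}\min\{1,2^ju\}$ and $A:=\sum_{j\ge0}a_j$. Let $j_0\ge0$ be the largest $j$ with $2^ju\le1$. Splitting the sum at $j_0$ and using $0.49<\alpha<0.5$, we get
 \begin{equation*}
  A\le\Big(\frac1{1-2^{\alpha-1}}+\frac1{1-2^{-\alpha}}\Big)u^\alpha\le8u^\alpha.
 \end{equation*}
 The increment $v:=\xi(t')-\xi(t)$ satisfies $|v|\le2A$, which is the first claim.

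 We have $\ip{J\xi(t)}{v}=\sum_{j,l\ge0}2^{-(j+l)\alpha}\sin(2^lt'-2^jt)$. Combining the terms $(j,l)$ and $(l,j)$ gives
 \begin{equation*}
  \phi(P(t),P(t'))=\beta\Sigma+\beta\sum_{0\le j<l}R_{jl}-\frac12\ip{M_0v}{v},
 \end{equation*}
 where, with $x:=(2^l+2^j)u/2$ and $y:=(2^l-2^j)u/2$,
 \begin{align*}
  \Sigma&:=u\sum_{j<0}2^{js}+\sum_{j\ge0}2^{-2j\alpha}\sin(2^ju),\\
  R_{jl}&:=2^{1-(j+l)\alpha}\cos\Big((2^l-2^j)\frac{t+t'}2\Big)\Big(\sin x-\frac xy\sin y\Big).
 \end{align*}
 The last factor is bounded in absolute value by each of $4$, $2(x-y)$ and $x(x-y)$. Here we use that $x\le3y$, that $|\sin y|\le y$, and that $\sin x$ and $(\sin x)/x$ are $1$-Lipschitzian. Since $x-y=2^ju$ and $x\le2^lu$, it follows that $|R_{jl}|\le8a_ja_l$. Hence $\sum_{j<l}|R_{jl}|\le4A^2$. Next, $\sin x\ge x/2$ on $[0,1]$ and $1-2^{-s}\le s$ give
 \begin{equation*}
  \Sigma\ge\frac u2\sum_{j\le j_0}2^{js}-\sum_{j>j_0}a_j^2\ge\frac{u^{2\alpha}}{4s}-A^2.
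 \end{equation*}
 As $\beta,\|M_0\|\le\|M\|$, we conclude that
 \begin{equation*}
  \phi(P(t),P(t'))\ge\frac{\beta}{4s}u^{2\alpha}-7\|M\|A^2\ge(500-448)\|M\|u^{2\alpha}.\qedhere
 \end{equation*}
\end{proof}

To compare $\F$ with the model, we use the affine charts
\begin{equation*}
 \Psi_{x,r}(\xi,\zeta):=x+\big(r\xi,\ r^2\zeta-r\ip{f(x)}{\xi}\big).
\end{equation*}
For $P=(\xi,\zeta)$, put $x':=\Psi_{x,r}P$ and $e=e(x,r,P):=(f(x')-f(x))/r-M\xi$. Substitution shows that, for $P'=(\xi',\zeta')$ and $\theta>0$,
\begin{align}
 r^{-2}\phi_f(\Psi_{x,r}P,\Psi_{x,r}P')&=\phi(P,P')+\ip{e}{\xi'-\xi},\label{eq:chart1}\\
 \Psi_{x,r}^{-1}\Psi_{x',\theta r}P'&=P\,\delta_\theta\big(\xi',\zeta'-\ip{e}{\xi'}/\theta\big).\label{eq:chart2}
\end{align}

\begin{lemma}\label{lem:blowup}
 For every bounded set $B\subset\RR^3$ and every $\nu>0$, there are a set $E\subset V$ of positive measure and an $r_0>0$ such that $|e(x,r,P)|\le\nu$ for all $x\in E$, $0<r\le r_0$ and $P\in B$.
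\end{lemma}

\begin{proof}
 By the quotient rule, $x_*$ is a Lebesgue point of $Df$. Let $\nu'>0$ be small. The points $x$ with $|x-x_*|\le\nu'$ at which $f$ is differentiable and $\|Df(x)-Df(x_*)\|\le\nu'$ form a set of positive measure. Each of them satisfies, for some $j\ge1$,
 \begin{equation*}
  |f(x')-f(x)-Df(x_*)(x'-x)|\le2\nu'|x'-x|\qquad\text{whenever }|x'-x|\le1/j.
 \end{equation*}
 So a single $j$ works on a subset $E$ of positive measure. For $x\in E$ and $P\in B$, we have $(\Psi_{x,r}P-x)/r=(\xi,O(r+\nu'))$, because $f(x)=O(\nu')$. Hence $e=O(r+\nu')$ for small $r$, with a constant depending only on $f$ and $B$.
\end{proof}

\begin{corollary}\label{cor:cycle}
 There is a cycle $x_0\preceq x_1\preceq\dots\preceq x_m=x_0$ with $m\ge1$ in which consecutive points are distinct.
\end{corollary}

\begin{proof}
 Let $\xi_j:=(\cos(2\pi j/m),\sin(2\pi j/m))$. As $m\to\infty$, the sum $\sum_{j<m}\ip{M\xi_j}{\xi_{j+1}-\xi_j}$ tends to $2\pi\beta>0$. For large $m$, we can thus choose $\zeta_0,\dots,\zeta_m$ with $\zeta_m=\zeta_0$ such that all the numbers $\phi((\xi_j,\zeta_j),(\xi_{j+1},\zeta_{j+1}))$ are equal and positive. Apply \eqref{eq:chart1} and Lemma \ref{lem:blowup}.
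\end{proof}

A single blow-up can gain an arbitrarily large factor over the quadratic bound. To gain a power of $\eps$, we have to repeat the construction at every scale without leaving $E$, although $E$ may have empty interior. This is achieved by averaging over translates of the model curve.

\begin{proposition}\label{prop:long}
 There are $c,d>0$ such that $B_d$ contains
 \begin{enumerate}[label=(\alph*)]
  \item for every small $\eps$, a chain with at least $c\,\eps^{-q_0}$ steps, all of length at least $\eps$, and
  \item an infinite chain with $\sum_i\|x_{i+1}-x_i\|^{q_0}=\infty$.
 \end{enumerate}
\end{proposition}

\begin{proof}
 \emph{Step 1: Parameters.} Let $Q_t:=\{(\xi,\zeta):|\xi|\le t,\ |\zeta|\le t\}$, and let $U$ be one of these sets, so small that $U^{-1}U\subset Q_{1/2}$. Let $\Gamma$ be the image of the curve of Lemma \ref{lem:curve}. Put $\Lambda:=Q_1U^{-1}\Gamma^{-1}$, which is compact, and $c_1:=|U|/|\Lambda|$.

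 For an integer $m$, put $P_i:=P(i/m)$ for $1\le i\le m$, and $\theta:=c_2m^{-\alpha}$. Let $i<j$, $u:=(j-i)/m$ and $Y,Y'\in UQ_3$. Expanding the last coordinate of $(\delta_\theta Y)^{-1}(P_i^{-1}P_j)(\delta_\theta Y')$ gives
 \begin{equation}\label{eq:order}
  \phi(P_i\delta_\theta Y,P_j\delta_\theta Y')\ge\|M\|u^{2\alpha}-C(\theta u^\alpha+\theta^2)\ge\frac12\|M\|m^{-2\alpha},
 \end{equation}
 provided that $c_2$ is small. Since $\theta\le c_2u^\alpha$, the choice of $c_2$ is independent of $m$. Because $\alpha q_0<1$, we can now fix $m$ so large that
 \begin{equation*}
  \theta<1,\qquad Q_1\,\delta_\theta Q_3\subset Q_2,\qquad c_1m\ge2\theta^{-q_0}.
 \end{equation*}
 Finally, take $E$ and $r_0$ from Lemma \ref{lem:blowup}, for $B:=Q_2$ and $\nu:=\min\{\theta/2,\|M\|m^{-2\alpha}/8\}$.

 For $x\in E$ and $0<r\le r_0$, we call $\Psi_{x,r}(Q_2)$ the \emph{box} with centre $x$ and size $r$. Its \emph{weight} is $|Q_1\cap\Psi_{x,r}^{-1}E|$, which is at most $|Q_1|$. One box \emph{precedes} another if $y\preceq y'$ for all $y$ in the first and all $y'$ in the second.

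 \emph{Step 2: A box of size $r$ and weight $W>0$ contains a finite list of boxes of size $\theta r$ and positive weight, each preceding all later ones, whose total weight is at least $c_1mW$.} Write $\Psi$ for the chart of the box, and put $E':=Q_1\cap\Psi^{-1}E$. For $a\in\RR^3$, let $E_i(a):=E'\cap aP_i\delta_\theta U$. By Fubini's theorem and right invariance,
 \begin{equation*}
  \int|E_i(a)|\,da=\theta^4|U|\,W,
 \end{equation*}
 and $E_i(a)$ is empty unless $a\in\Lambda$. So some $a$ satisfies $\sum_i|E_i(a)|\ge c_1m\theta^4W$. For each $i$ with $|E_i(a)|>0$, choose $P_i'\in E_i(a)$. We take the box of size $\theta r$ with centre $\Psi P_i'\in E$, and denote its chart by $\Psi_i$.

 Since $|e|\le\theta/2$, the shear $(\xi',\zeta')\mapsto(\xi',\zeta'-\ip e{\xi'}/\theta)$ maps $Q_2$ into $Q_3$, and the image of $Q_1$ contains $Q_{1/2}$. So \eqref{eq:chart2} yields
 \begin{align*}
  \Psi^{-1}\Psi_i(Q_1)&\supset P_i'\,\delta_\theta Q_{1/2}\supset aP_i\,\delta_\theta U,\\
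  \Psi^{-1}\Psi_i(Q_2)&\subset P_i'\,\delta_\theta Q_3\subset Q_2\cap aP_i\,\delta_\theta(UQ_3).
 \end{align*}
 The map $\Psi^{-1}\Psi_i$ has Jacobian $\theta^4$. By the first line, the $i$-th box has weight at least $\theta^{-4}|E_i(a)|$. By the second line, it lies in the given box. It precedes the later ones by \eqref{eq:order}, left invariance and \eqref{eq:chart1}, in which the error term is at most $4\nu$.

 \emph{Step 3: Iteration.} A box centred at a density point of $E$ has positive weight. Fix such a box, and a $d$ for which $B_d$ contains it. Applying Step 2 through $l$ generations to any box of size $r$ and weight $W>0$, we obtain at least
 \begin{equation*}
  2^l\theta^{-lq_0}W/|Q_1|
 \end{equation*}
 boxes of size $\theta^lr$ and positive weight, each preceding all later ones. A box with centre $x$ and size $r'$ contains $x^+:=\Psi_{x,r'}((1,0),0)$, which satisfies $\phi_f(x,x^+)=0$ and $\|x^+-x\|\ge r'$. Listing the points $x,x^+$ of all these boxes in order gives a chain with one step of length at least $\theta^lr$ for each box. Choosing $l$ with $\theta^{l+1}r<2\eps\le\theta^lr$ and using Lemma \ref{lem:extract}, we get (a).

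 Letting $l$ be large, we also see that every box of positive weight contains a finite chain with $\sum\|x_{i+1}-x_i\|^{q_0}\ge1$, and contains two boxes of positive weight of which one precedes the other. Put such a finite chain into the first of the two, and repeat the procedure inside the second. Concatenating these chains gives (b).
\end{proof}

\section{Variation Results}

We now pass from chains to the iteration. We use a standard lemma of Chung \cite{Chung}: if $0<\rho<1$, $\gamma>0$, and nonnegative numbers $a_n$ satisfy
\begin{equation*}
 a_{n+1}\le(1-b(n+1)^{-\rho})a_n+An^{-\rho-\gamma}\qquad(n\ge1),
\end{equation*}
then $a_n\le C(a_1+A)n^{-\gamma}$, where $C$ depends only on $b,\rho,\gamma$. It follows by induction, since $n^{-\gamma}-(n+1)^{-\gamma}=o(n^{-\rho-\gamma})$.

\begin{lemma}\label{lem:track}
 Let $u\in\U_d$, and put $y_n:=u_n-z_{\lambda_n}$ for $n\ge1$. Then $\var_2(y)\le Cd$, and $\|u_n-Tu_n\|\le Cd\,(n+1)^{-\rho}$ for all $n$.
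\end{lemma}

\begin{proof}
 By \eqref{eq:bounded},
 \begin{equation*}
  \|u_{n+1}-u_n\|\le(1-b\lambda_{n+1})\|u_n-u_{n-1}\|+Cd(\lambda_n-\lambda_{n+1}).
 \end{equation*}
 Hence $\|u_{n+1}-u_n\|\le Cd/n$. Together with $\|u_{n+1}-Tu_n\|\le Cd\lambda_{n+1}$, this proves the second claim. By \eqref{eq:path2}, also $\|z_{\lambda_{n+1}}-z_{\lambda_n}\|\le Cd/n$. Next,
 \begin{equation*}
  \|(I-\lambda\F)Tz_\lambda-z_\lambda\|=\lambda\|\F z_\lambda-\F Tz_\lambda\|\le Cd\lambda^2.
 \end{equation*}
 Therefore $\|y_{n+1}\|\le(1-b\lambda_{n+1})\|y_n\|+Cd(n^{-1}+n^{-2\rho})$, and so $\|y_n\|\le Cd\,n^{-\gamma}$ with $\gamma:=\min\{\rho,1-\rho\}$.

 On $[2^j;2^{j+1}]$, the sequence $y$ thus has length at most $Cd$ and diameter at most $Cd\,2^{-j\gamma}$. Its $2$-variation on this interval is at most $Cd\,2^{-j\gamma/2}$. As the $2$-variation is subadditive over adjacent intervals, summing over $j$ proves the first claim.
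\end{proof}

\begin{theorem}\label{thm:var}
 Let $u\in\U_d$. If $\sigma=0$, then $\var_2(u)\le Cd$. If $\F$ has property $(P_q)$ and $q'>q$, then $\var_{q'}(u)\le Cd$.
\end{theorem}

\begin{proof}
 By Lemma \ref{lem:path}, $(z_{\lambda_n})$ is a chain in $B_{Cd}$. So the bounds hold for this sequence, by Corollary \ref{cor:p2} and Lemma \ref{lem:extract} respectively. Lemma \ref{lem:track} and $\|u_1-u_0\|\le Cd$ transfer them to $u$.
\end{proof}

\section{Finite Families}

Fix $N\ge1$, $d>0$, a nonincreasing null sequence $(\omega_n)$, and now an arbitrary sequence $(\lambda_n)\subset(0,1]$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Let $\U$ be the set of all sequences
\begin{equation*}
 u_{n+1}=(I-\lambda_{n+1}\F)T_{[n+1]}u_n,\qquad u_0\in B_d,
\end{equation*}
where $[n]\in\{1,\dots,N\}$ is the residue of $n$ modulo $N$, the mappings $T_1,\dots,T_N:H\to H$ are nonexpansive with a common fixed point $p\in B_d$, and
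\begin{equation}\label{eq:reg}
 \|u_n-T_iu_n\|\le\omega_n\qquad\text{for all }i\text{ and }n.
\end{equation}
Under Yamada's hypotheses for finite families, a sequence $(\omega_n)$ satisfying \eqref{eq:reg} is computed in \cite[Section 7]{Koernlein} from moduli for the step sizes and for the Bauschke condition. The bound \eqref{eq:bounded} holds for $u\in\U$ with the same proof.

\begin{theorem}\label{thm:family}
 Suppose that $\F$ has property $(P_q)$ with constant $K$. Then $\dep(\U,\eps)\le C(d/\eps)^q$ for $0<\eps\le d$, where $C$ depends only on $\kappa,\eta,q$ and $K$.
\end{theorem}

\begin{proof}
 Let $(z_s)$ be the path of $T:=\frac1N\sum_iT_i$. Nonexpansiveness gives $\|z-T_iz\|^2\le2\ip{z-T_iz}{z-p}$ for all $z$. Summing over $i$ with $z=z_t$, we get
 \begin{equation}\label{eq:each}
  \|z_t-T_iz_t\|\le Cd\sqrt{Nt}.
 \end{equation}
 Let $0<t\le s$, $\Delta:=\Delta(z_s,z_t)$, $a_n:=\|u_n-z_t\|^2$ and $\lambda:=\lambda_{n+1}$. We have
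 \begin{equation*}
  u_{n+1}-z_t=\big((I-\lambda\F)T_{[n+1]}u_n-(I-\lambda\F)z_t\big)-\lambda\F z_t.
 \end{equation*}
 The inequality $\|x+y\|^2\le\|x\|^2+2\ip{y}{x+y}$ and \eqref{eq:each} therefore give
 \begin{equation*}
  a_{n+1}\le(1-b\lambda)^2\big(a_n+Cd^2\sqrt{Nt}\big)+2\lambda\ip{\F z_t}{z_t-u_{n+1}}.
 \end{equation*}
 Since $z_s\preceq z_t$, it follows from \eqref{eq:delta}, \eqref{eq:path1} and \eqref{eq:reg} that
 \begin{align*}
  \ip{\F z_t}{z_t-u_{n+1}}&=\ip{\F z_t-\F z_s}{z_t-u_{n+1}}+\ip{\F z_s}{z_t-z_s}+\ip{\F z_s}{z_s-u_{n+1}}\\
  &\le\frac b2a_{n+1}+C\Delta+\frac{Cd\,\omega_{n+1}}s.
 \end{align*}
 If $\lambda\le1/2$, we move the term with $a_{n+1}$ to the left and divide by $1-b\lambda$ to obtain
 \begin{equation*}
  a_{n+1}\le(1-b\lambda)a_n+Cd^2\sqrt{Nt}+Cb\lambda\Big(\Delta+\frac{d\,\omega_{n+1}}s\Big).
 \end{equation*}
 Thus there is a $C_0\ge1$, depending only on $\kappa$ and $\eta$, such that
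 \begin{equation}\label{eq:core}
  \|u_n-z_t\|^2\le C_0\Big(d^2\prod_{j=l+1}^n(1-b\lambda_j)+d^2n\sqrt{Nt}+\Delta(z_s,z_t)+\frac{d\,\omega_l}s\Big)
 \end{equation}
 whenever $n\ge l$ and $\lambda_j\le1/2$ for all $j>l$.

 Put $\gamma:=\eps/(4d\sqrt{C_0})$ and $s(m):=\gamma^4/(N(m+1)^2)$. Choose $l(m)$ such that $\omega_{l(m)}\le\gamma^2d\,s(m)$ and $\lambda_j\le1/2$ for all $j>l(m)$. Then choose $h\in\M$ with
 \begin{equation*}
  h(m)\ge l(m)\qquad\text{and}\qquad\prod_{j=l(m)+1}^{h(m)}(1-b\lambda_j)\le\gamma^2.
 \end{equation*}
 This function depends neither on $u$ nor on $g$.

 Given $g\in\M$, let $m_0:=0$ and $m_{i+1}:=g(h(m_i))$. The points $z_{s(m_i)}$ form a chain in $B_{Cd}$. By $(P_q)$, some $i\le K(C/\gamma)^q$ satisfies $\Delta(z_{s(m_i)},z_{s(m_{i+1})})<\gamma^2d^2$. Apply \eqref{eq:core} with $s=s(m_i)$, $t=s(m_{i+1})$ and $l=l(m_i)$. For $n\in[h(m_i);g(h(m_i))]$, each of the four terms in parentheses is at most $\gamma^2d^2$, and hence $\|u_n-z_t\|\le\eps/2$. Since $h(m_i)\le(h\circ g)^{(i+1)}(0)$, the theorem follows.
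\end{proof}

By Lemma \ref{lem:track}, the theorem applies to $\U_d$, with $N=1$ and $\omega_n=Cd(n+1)^{-\rho}$. We can now collect the results.

\begin{proof}[Proof of Theorem \ref{thm:twist}]
 Part (a) follows from Proposition \ref{prop:long} and Lemma \ref{lem:realize}. In part (b), $\F$ has property $(P_{q'})$ for some $q'<q$, by Proposition \ref{prop:small} or \ref{prop:dim}. Apply Theorems \ref{thm:var} and \ref{thm:family}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 Let $\sigma=0$, which includes the case $\dim H=2$. Then (iii) and (iv) hold by Theorem \ref{thm:var}, and (v) holds by Corollary \ref{cor:p2} and Theorem \ref{thm:family}. If $\dim H\ge3$, take $\Theta$ from Proposition \ref{prop:potential}. The solution $u^*$ of $\vip(\F,S)$ satisfies $u^*\preceq v$ for all $v\in S$, so $\Theta(v)\ge\Theta(u^*)+c\|v-u^*\|^2$. This proves (i).

 Now let $\sigma>0$. Then (iii), (iv) and (v) fail by Theorem \ref{thm:twist}(a). If $x\preceq y$ and $x\ne y$, then $x$ solves the VIP over the segment $[x,y]$, so a function as in (i) would satisfy $\Theta(x)<\Theta(y)$. This is impossible along the cycle of Corollary \ref{cor:cycle}.
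\end{proof}

\begin{remark}
 Statement (i) can fail in the plane. For $\F=I+\beta J$ with $\beta>0$, the vertices of a regular polygon centred at $0$ with sufficiently many sides form a cycle for $\preceq$. The quadratic bounds survive because a chain stays in a half-plane and so cannot wind around the zero of $\F$.
\end{remark}

\end{document}
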